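\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{observation}{Observation}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\loss}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TM}{TM}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Robust Distributed Learning without a Heterogeneity Model:\\ Exact Error and Breakdown Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

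\begin{abstract}
Tight guarantees for Byzantine-robust learning rest on bounding the dissimilarity of honest gradients over the whole parameter space. When such a bound is derived from smoothness $L$ and strong convexity $\mu$, the guarantees cover only a fraction of order $\mu/L$ of adversarial workers. We remove both the heterogeneity assumption and this restriction for strongly convex local losses. With $f<n/2$ Byzantine workers out of $n$, we reach squared distance $\frac{f}{n-2f}\frac{\sigma_*^2}{\mu^2}$ from the honest minimizer, where $\sigma_*^2$ is the top eigenvalue of the covariance of the honest gradients \emph{at that single point}. This error is optimal, including its constant. The algorithm runs in polynomial time, does not know $\sigma_*$, and converges at the accelerated rate whatever $f/n$. If each honest worker keeps its own model, it even withstands a Byzantine majority. We also determine the exact minimax excess loss. Finally, we show that redundancy cannot replace local curvature: even when any $n-2f$ honest workers identify the minimizer, finding it can require a number of communicated bits exponential in $fL/(n\mu)$.
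\end{abstract}

\section{Introduction}

In distributed learning, a server trains a model with the help of workers that keep their own data. Some workers may be \emph{Byzantine} and send arbitrary messages. The usual defense is to collect gradients at a common model and aggregate them robustly. Its analysis needs the honest gradients to be similar wherever the iterates go, so the theory is built on heterogeneity models that constrain the whole parameter space~\cite{bucketing,nnm,source}.

Allouah et al.~\cite{source} analyzed one of the most permissive such models, and asked for upper and lower bounds that do not depend on a heterogeneity model. We provide such bounds for smooth convex losses with curvature.

\subsection{Robust distributed learning beyond gradient dissimilarity}

There are $n$ workers, and an unknown set $\cH$ of $n-f$ of them is honest. Each $i\in\cH$ holds a loss $\loss_i:\R^d\to\R$. The server seeks
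\[
\theta_*=\argmin_{\theta}\loss_\cH(\theta),\qquad\text{where }\loss_S=\frac1{|S|}\sum_{i\in S}\loss_i .
\]
The $(G,B)$-gradient dissimilarity model bounds the variance of the honest gradients by $G^2+B^2\norm{\nabla\loss_\cH(\theta)}^2$ at every $\theta$. In this model, robustness requires $f/n<1/(2+B^2)$~\cite{source}. Smooth strongly convex losses satisfy the model with $B^2=2L/\mu-1$. The resulting guarantees therefore stop at $f/n$ of order $\mu/L$.

\paragraph{Measuring heterogeneity.} We place no restriction on heterogeneity. Our bounds involve only the gradients $g_{*,i}=\nabla\loss_i(\theta_*)$, through
\[
\sigma_*^2=\Big\lVert\frac1{n-f}\sum_{i\in\cH}g_{*,i}g_{*,i}^\top\Big\rVert_{\rm op},
\qquad
\zeta_*^2=\frac1{n-f}\sum_{i\in\cH}\norm{g_{*,i}}^2 .
\]
Both are always finite, and our algorithms know neither. We have $\sigma_*^2\le\zeta_*^2\le d\,\sigma_*^2$, so a bound in $\sigma_*^2$ can be better by a factor of $d$.

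\subsection{Our contributions}

\textbf{Exact error for every Byzantine minority.} Suppose each honest loss is $L$-smooth and $\mu$-strongly convex, as in ridge or regularized logistic regression. For every $f<n/2$, the minimax squared distance to $\theta_*$ and the minimax excess loss are exactly
\[
\frac{f}{n-2f}\cdot\frac{\sigma_*^2}{\mu^2}
\qquad\text{and}\qquad
\frac{f}{n-f}\Big(1+\frac{f}{n-2f}\cdot\frac L\mu\Big)\frac{\sigma_*^2}{2\mu}.
\]
A polynomial-time method reaches the first value, and a constant multiple of the second, to accuracy $\epsilon$ in $\mathcal O(\sqrt{L/\mu}\,\log(1/\epsilon))$ rounds. With $\zeta_*$ in place of $\sigma_*$, its server step is one trimmed mean.

\textbf{No breakdown for individual models.} The same method gives each worker a model. The honest workers' models have limiting mean squared distance at most $\frac f{n-f}\frac{\sigma_*^2}{\mu^2}$ to the common minimizer $\theta_*$, even when $f\ge n/2$.

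\textbf{Local curvature is needed.} If only the global loss is curved, the breakdown point is exactly $\mu/(L+\mu)$, and we determine the error below it within a factor of $4$. If any $n-2f$ honest workers jointly have curvature and the same minimizer, recovery is known to be possible. We show that it can take exponential communication.

\textbf{Proof techniques.} Imagine a prior over the honest set and its minimizer. Query worker $i$ at the mean of $\theta_*$ \emph{conditioned on $i$ being honest}. Whatever the worker answers, the answer drops out of the expected strong convexity inequality. What remains is a covariance between $\theta_*$ and $g_{*,i}$, which we bound sharply by a spectral argument. That argument uses only second moments, so it holds on a semidefinite relaxation. A minimax theorem then removes the prior and yields a robust substitute for averaging inside Peaceman--Rachford splitting.

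\subsection{Paper outline}

Section~\ref{sec:def} gives the definitions. Section~\ref{sec:brittle} shows that standard gradient aggregation fails in our setting. Sections~\ref{sec:lower} and~\ref{sec:upper} present the lower and upper bounds. The appendices contain the full proofs.

\section{Formal definitions}\label{sec:def}

Throughout, $1\le f\le n-2$ and $0<\mu\le L$, and the server knows $f,\mu,L$. Byzantine workers may collude and know everything. We write
\[
h=n-f,\qquad \lambda=\frac f{n-f},\qquad\text{and, if } f<n/2,\quad \kappa=\frac f{n-2f}=\frac{\lambda}{1-\lambda}.
\]
A \emph{family} is a tuple $x=(x_1,\dots,x_n)$ of vectors in $\R^d$. A single vector is identified with the constant family. For $|S|=h$, let $\ip xy_S=\frac1h\sum_{i\in S}\ip{x_i}{y_i}$ and $\norm x_S^2=\ip xx_S$. The excess loss is $F(\theta)=\loss_\cH(\theta)-\loss_\cH(\theta_*)$.

\paragraph{Curvature assumptions.} A function is $L$-smooth if its gradient is $L$-Lipschitz. It is $\mu$-PL if $\norm{\nabla\loss}^2\ge2\mu(\loss-\min\loss)$ everywhere. Honest losses are always convex and $L$-smooth in this paper. We distinguish three sources of curvature.

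\begin{assumption}[Local]\label{a:local} Each honest loss is $\mu$-strongly convex.\end{assumption}
\begin{assumption}[Global]\label{a:global} The loss $\loss_\cH$ is $\mu$-PL with unique minimizer $\theta_*$.\end{assumption}
\begin{assumption}[Redundant]\label{a:red} For every $S\subseteq\cH$ with $|S|\ge n-2f$, the loss $\loss_S$ is $\mu$-PL with unique minimizer $\theta_*$.\end{assumption}

Assumption~\ref{a:global} is the setting of~\cite[Corollary 1]{source}. It follows from either of the other two, and it implies~\cite{karimi}
\begin{equation}\label{eq:qg}
F(\theta)\ge\tfrac\mu2\norm{\theta-\theta_*}^2\quad\text{for all }\theta .
\end{equation}

\begin{definition}[Scenario]
A \emph{scenario} $(S,\theta,g)$ consists of a set $S\subseteq[n]$ of size $h$, a vector $\theta$, and a family $g$ that vanishes outside $S$ and has $\sum_ig_i=0$. We let $\sigma^2(g)$ and $\zeta^2(g)$ be the operator norm and the trace of $\frac1h\sum_ig_ig_i^\top$. The \emph{true scenario} is $(\cH,\theta_*,g_*)$.
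\end{definition}

\section{Brittleness of gradient aggregation}\label{sec:brittle}

Robust distributed gradient descent (D-GD) moves along an aggregate of the gradients reported at a common point. Call an aggregation rule \emph{symmetric} if it ignores the order of its inputs and commutes with permutations of the coordinates. The coordinate-wise trimmed mean and median are examples. For such rules, the dependence of the breakdown point on $L/\mu$ is real.

\begin{observation}
Let $q\ge3$, $n=qf$ and $d=q$. There is an instance satisfying Assumption~\ref{a:local} with $L/\mu=4(q-1)^2$ and $\zeta_*=0$ on which robust D-GD, with any symmetric rule and any step sizes, never gets closer to $\theta_*$ than its starting point $0$.
\end{observation}
\begin{proof}
Let $a_l$ be the unit vector along $e_l-\one/q$, so $\ip{a_l}{a_1}=-1/(q-1)$ for $l\ne1$. Split the workers into $q$ equal groups. Group $l\neq1$ is honest, with loss
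\[
\tfrac12(\theta-a_1)^\top(I-a_1a_1^\top+a_la_l^\top)(\theta-a_1).
\]
The Hessian has eigenvalues $1$ and $1\pm\sqrt{1-(q-1)^{-2}}$, all in $[\frac12(q-1)^{-2},2]$. At $\alpha\one$, the gradient is $\alpha\one+a_l/(q-1)$. Group~$1$ reports the same expression with $l=1$. The multiset of reports is invariant under coordinate permutations, so the aggregate is a multiple of $\one$. The iterates thus stay orthogonal to $\theta_*=a_1$.
\end{proof}

On this instance, the algorithm of Section~\ref{sec:upper} converges linearly to $\theta_*$ itself.

\section{Fundamental limits on robustness}\label{sec:lower}

\subsection{Error and breakdown point}

Define
\[
\varepsilon_1(\sigma)=\Big(1+\frac{\kappa L}\mu\Big)\frac{\lambda\sigma^2}{2\mu},
\qquad
\varepsilon_2(\sigma)=\frac{\lambda(1-\lambda)\,\mu\,\sigma^2}{2(\mu-\lambda L)^2}.
\]
Note that $\lambda L<\mu$ is equivalent to $f/n<\mu/(L+\mu)$.

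\begin{theorem}\label{th:lower}
Let $f<n/2$, $d\ge1$ and $\sigma>0$. Consider any randomized algorithm that outputs a model $\hat\theta$ or a family $x$. Each inequality below holds on some instance with $\sigma_*=\zeta_*=\sigma$.
\begin{enumerate}
\item Under Assumption~\ref{a:local},
\[
\mathbb E\norm{x-\theta_*}_\cH^2\ge\frac{\lambda\sigma^2}{\mu^2},\qquad
\mathbb E\norm{\hat\theta-\theta_*}^2\ge\frac{\kappa\sigma^2}{\mu^2},\qquad
\mathbb EF(\hat\theta)\ge\varepsilon_1(\sigma).
\]
\item Under Assumption~\ref{a:global} with $\lambda L<\mu$, \ $\mathbb EF(\hat\theta)\ge\varepsilon_2(\sigma)$.
\end{enumerate}
If $\lambda L\ge\mu$, then $\mathbb EF(\hat\theta)$ is unbounded over instances satisfying Assumption~\ref{a:global} with $\zeta_*=0$.
\end{theorem}

The proof (Appendix~\ref{app:lower}) is a symmetric version of the two-scenario construction of~\cite{source}. Most of our work goes into showing that, under Assumption~\ref{a:local}, no instance is harder than this one.

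\subsection{Communication under redundancy}

Assumption~\ref{a:red} is a quantitative form of $2f$-redundancy, under which $\theta_*$ can be recovered exactly~\cite{gv}. The general recovery algorithms collect the entire loss functions and enumerate subsets of workers~\cite{gv,lgv}. We show that an exponential cost is unavoidable.

We allow any randomized protocol in which the server exchanges finite bit strings with workers that it addresses. Local computation is unlimited. We count all transmitted bits, including addresses.

\begin{theorem}\label{th:comm}
There are absolute constants $c,K_0>0$ such that the following holds. Let $n\ge16f$ and
\[
K=\min\Big\{\frac fn\cdot\frac L\mu,\ f,\ d\Big\}\ge K_0 .
\]
Suppose a protocol achieves $\norm{\hat\theta-\theta_*}\le\frac12\norm{\theta_*}$ with probability at least $2/3$ on every instance satisfying Assumption~\ref{a:red} with $\zeta_*=0$. Then it transmits at least $e^{cK}$ bits in the worst case. This holds even if Byzantine workers follow the protocol on convex $L$-smooth losses.
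\end{theorem}
\begin{proof}[Sketch of proof]
Each worker's loss is the squared distance to the convex hull of some words from an exponentially large code. A word shared by the two halves of the system minimizes all honest losses. The distance of the code guarantees Assumption~\ref{a:red}. Locating the minimizer then solves set disjointness on the code. See Appendix~\ref{app:comm}.
\end{proof}

\paragraph{Comparison with prior work.} The lower bounds of~\cite{bucketing,source} rest on indistinguishability, so they say nothing when $\theta_*$ is identifiable. Theorem~\ref{th:comm} shows that the fraction $\mu/L$ remains a barrier for efficient protocols in that case. Set disjointness was used in~\cite{ak} for fault-free non-convex optimization. Here all losses are convex, and the hardness comes from the unknown honest set.

\section{Tight upper bounds}\label{sec:upper}

\subsection{Convergence analysis of robust splitting}

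Set $\gamma=1/\sqrt{\mu L}$, $\nu=\gamma\mu=\sqrt{\mu/L}$ and $\tau=\frac{1-\nu}{1+\nu}\le e^{-2\sqrt{\mu/L}}$. Algorithm~1 uses a rule $\mathcal P$ that maps a family $r$ to a family $y$ and a vector $u$.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 1: Robust splitting.} Set $v_{0,i}=\theta_0$ for all $i$. For $t=0,1,\dots$:
\begin{enumerate}
\item The server sends $v_{t,i}$ to worker $i$.
\item An honest worker returns $x_{t,i}=\argmin_x\{\loss_i(x)+\frac1{2\gamma}\norm{x-v_{t,i}}^2\}$. A Byzantine worker returns any vector $x_{t,i}$.
\item The server sets $r_t=2x_t-v_t$, \ $(y_t,u_t)=\mathcal P(r_t)$, \ and $v_{t+1}=2y_t-r_t$.
\end{enumerate}
\end{minipage}}
\end{center}

If every $y_{t,i}$ is the average of $r_t$, this is FedSplit~\cite{fedsplit}, the distributed form of Peaceman--Rachford splitting. Averaging is the projection onto constant families. We replace it with the following notion, which lets $y_i$ depend on $i$.

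\begin{definition}[Robust projection]
Let $\chi\in\{\sigma,\zeta\}$ and $b\in\{0,1\}$. The rule $\mathcal P$ is a \emph{$(\chi,b)$-robust projection} if, for every input $r$ and every scenario $(S,\theta,g)$, its output satisfies
\begin{equation}\label{eq:proj}
\Big\langle y-\theta,\ \frac{y-r}\gamma-g\Big\rangle_S+\frac{b\mu}{4\kappa}\norm{y-u}_S^2
\le\frac\mu2\norm{y-\theta}_S^2+(1+b)\frac{\lambda\,\chi^2(g)}{2\mu}.
\end{equation}
The case $b=1$ requires $f<n/2$. For $b=0$, the term containing $\kappa$ is absent.
\end{definition}

We give two such rules, with proofs in Appendix~\ref{app:proj}. Let $\TM$ be the coordinate-wise trimmed mean, which drops the $f$ smallest and $f$ largest values and averages the rest.

\begin{proposition}\label{p:sdp}
A $(\sigma,0)$-robust projection exists for every $f$, and a $(\sigma,1)$-robust projection exists for every $f<n/2$. An output satisfying~\eqref{eq:proj} up to an additive $\xi>0$ can be computed in time polynomial in the input size and $\log(1/\xi)$.
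\end{proposition}

\begin{proposition}\label{p:tm}
For $f<n/2$, the rule
\[
u=\TM(r),\qquad y_i=\frac{\kappa r_i+\nu u}{\kappa+\nu}
\]
is both a $(\zeta,0)$-robust and a $(\zeta,1)$-robust projection.
\end{proposition}

Our main result is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{th:main}
Let Assumption~\ref{a:local} hold, and run Algorithm~1 with a $(\chi,b)$-robust projection. Let $\chi_*=\chi(g_*)$ and $\Phi_0=\norm{\theta_0-\theta_*}^2+\zeta_*^2/(\mu L)$. The following hold for all $T\ge1$ and all Byzantine behaviors.
\begin{enumerate}
\item If $b=0$, then, even when $f\ge n/2$,
\[
\frac1{n-f}\sum_{i\in\cH}\norm{x_{T,i}-\theta_*}^2\le\frac f{n-f}\cdot\frac{\chi_*^2}{\mu^2}+\tau^T\Phi_0 .
\]
\item If $b=0$ and $f<n/2$, then
\[
\norm{\TM(x_T)-\theta_*}^2\le\frac f{n-2f}\cdot\frac{\chi_*^2}{\mu^2}+(1+\kappa)\,\tau^T\Phi_0 .
\]
\item If $b=1$, let $N=\lceil\sqrt{L/\mu}\,\rceil$ and $\bar u=\frac1N\sum_{t=T}^{T+N-1}u_t$. Then
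\[
F(\bar u)\le128\,\varepsilon_1(\chi_*)+8(\mu+\kappa L)\,\tau^T\Phi_0 .
\]
\end{enumerate}
\end{theorem}

An additive error $\xi$ in~\eqref{eq:proj} only replaces $\chi_*^2$ with $\chi_*^2+2\mu\xi/\lambda$ in these bounds.

\paragraph{Tightness of the result.} The limiting errors in parts 1 and 2 equal the lower bounds of Theorem~\ref{th:lower} for every $f<n/2$. The contraction factor $\tau$ does not depend on $f/n$. Fault-free FedSplit contracts squared distances by $\tau^2$, so robustness costs a factor of two in the exponent. In contrast, the rate of robust D-GD in~\cite{source} degrades to zero at its breakdown point.

\paragraph{Comparison with prior work.} The closest result is~\cite[Corollary 1]{source}. It gives excess loss $\mathcal O(\frac fn\zeta_*^2/\mu)$ in $\widetilde{\mathcal O}(L/\mu)$ rounds, provided $f/n\lesssim\mu/L$. The accelerated method of Gaucher et al.~\cite{gaucher} tolerates $f/n\lesssim(\mu/L)^{3/2}$ in the worst case. Toso et al.~\cite{toso} avoid such conditions for regression with fresh samples, by taking batches large enough to make $B$ small. These methods exchange gradients, whereas each of our rounds needs a local proximal step.

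Under Assumption~\ref{a:local}, \emph{some} finite error is easy to obtain for $f<n/2$ by aggregating the local minimizers; see~\cite{ks} for guarantees in terms of their spread. That error does not vanish with $f/n$. Penalty methods~\cite{rsa,admm} also keep one model per worker and depend on gradients at the optimum. Their penalty must exceed the largest honest gradient there, and their rates are sublinear. The rule of Proposition~\ref{p:tm} couples local models to a center quadratically, as in Moreau-envelope personalization~\cite{pfedme}.

In robust statistics, spectral guarantees for general losses assume a covariance bound over the whole domain~\cite{csv,sever,gao}. This includes the work of Charikar et al.~\cite{csv} on adversarial majorities, which also gives each loss its own parameter. Part 1 needs the covariance at $\theta_*$ only.

\subsection{Closing the gap in excess loss}

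A slower algorithm removes the factor $128$ and also covers global curvature (Appendix~\ref{app:exact}).

\begin{theorem}\label{th:exact}
For every $\epsilon>0$, there are deterministic algorithms that make finitely many gradient queries, do not know $\sigma_*$, and guarantee:
\begin{enumerate}
\item $F(\hat\theta)\le\varepsilon_1(\sigma_*)+\epsilon$ under Assumption~\ref{a:local}, if $f<n/2$;
\item $F(\hat\theta)\le4\,\varepsilon_2(\sigma_*)+\epsilon$ under Assumption~\ref{a:global}, if $f/n<\mu/(L+\mu)$.
\end{enumerate}
\end{theorem}

With Theorem~\ref{th:lower}, this shows that $\varepsilon_1$ is the exact minimax excess loss under local curvature. It also settles the tightness question raised in~\cite{source} about Corollary~1 of that paper. In its range of validity, that bound has the optimal worst-case order in $\zeta_*^2$. However, $\zeta_*^2$ can be replaced by $\sigma_*^2$, and the range extends exactly to $f/n<\mu/(L+\mu)$.

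\section{Conclusion and future work}

For strongly convex local losses, the cost of Byzantine workers is determined by the honest gradients at one point, and it can be attained efficiently for every Byzantine minority. Without local curvature, the fraction $\mu/L$ is a real barrier, either to identifiability or to communication.

Three questions remain. We do not know whether the exact constant in $\varepsilon_1$ is attainable at the accelerated rate. Our spectral projection uses semidefinite programming, and a nearly linear-time version would be useful. Finally, our analysis assumes exact local computations, and the stochastic case is open.

\begin{thebibliography}{99}\small
\bibitem{ak} D.~Alistarh, J.~H.~Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222.
\bibitem{nnm} Y.~Allouah, S.~Farhadkhani, R.~Guerraoui, N.~Gupta, R.~Pinot, J.~Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. AISTATS, 2023.
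\bibitem{source} Y.~Allouah, R.~Guerraoui, N.~Gupta, R.~Pinot, G.~Rizk. Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity. NeurIPS, 2023.
\bibitem{csv} M.~Charikar, J.~Steinhardt, G.~Valiant. Learning from untrusted data. STOC, 2017.
\bibitem{df} H.~Debrunner, P.~Flor. Ein Erweiterungssatz f\"ur monotone Mengen. Archiv der Mathematik, 1964.
\bibitem{sever} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, J.~Steinhardt, A.~Stewart. Sever: A robust meta-algorithm for stochastic optimization. ICML, 2019.
\bibitem{pfedme} C.~T.~Dinh, N.~H.~Tran, T.~D.~Nguyen. Personalized federated learning with Moreau envelopes. NeurIPS, 2020.
\bibitem{gao} C.~Gao, A.~Lowy, X.~Zhou, S.~J.~Wright. Optimal rates for robust stochastic convex optimization. arXiv:2412.11003.
\bibitem{gaucher} R.~Gaucher, A.~Dieuleveut, H.~Hendrikx. From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity. arXiv:2602.03329.
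\bibitem{gb} P.~Giselsson, S.~Boyd. Linear convergence and metric selection for Douglas--Rachford splitting and ADMM. IEEE Transactions on Automatic Control, 2017.
\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz, A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{gv} N.~Gupta, N.~H.~Vaidya. Fault-tolerance in distributed optimization: The case of redundancy. PODC, 2020.
\bibitem{karimi} H.~Karimi, J.~Nutini, M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition. ECML PKDD, 2016.
\bibitem{bucketing} S.~P.~Karimireddy, L.~He, M.~Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. ICLR, 2022.
\bibitem{kss} P.~Kothari, J.~Steinhardt, D.~Steurer. Robust moment estimation and improved clustering via sum of squares. STOC, 2018.
\bibitem{ks} K.~Kuwaranancharoen, S.~Sundaram. On the geometric convergence of Byzantine-resilient distributed optimization algorithms. arXiv:2305.10810.
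\bibitem{rsa} L.~Li, W.~Xu, T.~Chen, G.~B.~Giannakis, Q.~Ling. RSA: Byzantine-robust stochastic aggregation methods for distributed learning from heterogeneous datasets. AAAI, 2019.
\bibitem{admm} F.~Lin, W.~Li, Q.~Ling. Stochastic alternating direction method of multipliers for Byzantine-robust distributed learning. arXiv:2106.06891.
\bibitem{lgv} S.~Liu, N.~Gupta, N.~H.~Vaidya. Approximate Byzantine fault-tolerance in distributed optimization. PODC, 2021.
\bibitem{nesterov} Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem{fedsplit} R.~Pathak, M.~J.~Wainwright. FedSplit: An algorithmic framework for fast federated optimization. NeurIPS, 2020.
\bibitem{razborov} A.~A.~Razborov. On the distributional complexity of disjointness. Theoretical Computer Science, 1992.
\bibitem{toso} L.~F.~Toso, J.~Anderson, N.~Gupta, R.~Pinot. On the gradient heterogeneity dynamics of adversarially robust federated regression. arXiv:2609.25705.
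\bibitem{zinkevich} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
\end{thebibliography}

\appendix
\section*{Organization of the Appendix}
Appendices~\ref{app:lower} and~\ref{app:comm} prove the lower bounds. Appendix~\ref{app:proj} contains the key lemma and constructs the robust projections. Appendices~\ref{app:main} and~\ref{app:exact} prove the upper bounds.

\section{Proof of Theorem~\ref{th:lower}: Lower Bounds on the Error}\label{app:lower}

Fix a unit vector $e$, a curvature $\mu'\in[0,L]$ and $\rho>0$. Define $z$ by $(n-2f)\mu'\rho=fL(z-\rho)$. Form three groups of sizes $f$, $n-2f$ and $f$, with respective losses
\[
\tfrac L2\norm{\theta-ze}^2,\qquad\tfrac{\mu'}2\norm\theta^2,\qquad\tfrac L2\norm{\theta+ze}^2 .
\]
All workers follow the protocol, and either the first or the last group is Byzantine. The output has the same distribution in both cases.

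The honest minimizer is $\pm\rho e$, and $F(\theta)=\frac{\bar\mu}2\norm{\theta-\theta_*}^2$ with $\bar\mu=(1-\lambda)\mu'+\lambda L$. At $\theta_*$, the honest gradients are collinear. Their norms are $\mu'\rho$ in the middle group and $\mu'\rho/\kappa$ in the other honest group. Hence
\[
\sigma_*^2=\zeta_*^2=\big(1-\lambda+\lambda/\kappa^2\big)\mu'^2\rho^2=\mu'^2\rho^2/\kappa .
\]
For any vector, the average of its squared distances to $\rho e$ and $-\rho e$ is at least $\rho^2$. The middle group is honest in both cases and forms a fraction $1-\lambda$ of $\cH$. Averaged over the two cases, the three errors in part 1 are therefore at least $(1-\lambda)\rho^2$, $\rho^2$ and $\bar\mu\rho^2/2$.

For part 1, take $\mu'=\mu$ and $\rho^2=\kappa\sigma^2/\mu^2$. For part 2, take $\mu'=(\mu-\lambda L)/(1-\lambda)\in(0,\mu]$ and $\rho^2=\kappa\sigma^2/\mu'^2$. Then $\bar\mu=\mu$ and $\bar\mu\rho^2/2=\varepsilon_2(\sigma)$. If $\lambda L\ge\mu$, take $\mu'=0$. Then $\bar\mu\ge\mu$ and $\zeta_*=0$, while $\rho$ is arbitrary. \qed

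\section{Proof of Theorem~\ref{th:comm}: Lower Bound on Communication}\label{app:comm}

We use the following result~\cite{razborov}. Alice and Bob hold subsets $X,Y$ of a universe of size $U$, with the promise $|X\cap Y|\le1$. Deciding whether $X\cap Y$ is empty with success probability $2/3$ requires $\Omega(U)$ bits.

\paragraph{The code.} Let $k=\lfloor10^{-5}K\rfloor\ge1$ and $r=\lfloor f/k\rfloor\ge8$, so that $rk\le f\le\frac98rk$. Split the first $16k\le d$ coordinates into $k$ blocks of size $16$. A \emph{word} is a $0/1$ vector with one $1$ in each block and zeros elsewhere. By Hoeffding's inequality, at most a fraction $e^{-k/128}$ of all words have inner product above $k/8$ with a given word. Greedy selection gives a set $\mathcal V$ of at least $e^{k/128}$ words with pairwise inner products at most $k/8$.

\paragraph{The instance.} Let $X,Y\subseteq\mathcal V$. Alice owns the \emph{types} $l\le8k$, and Bob owns the types $8k<l\le16k$. Let $C_l$ be the convex hull of those words $v$ in the owner's set that have $v_l=0$. Create $r$ workers of type $l$ with loss $\frac L2\dist(\theta,C_l)^2$, or with zero loss if $C_l$ is empty. This uses $16kr\le n$ workers. The others have zero loss. All these losses are convex and $L$-smooth.

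Suppose $X\cap Y=\{v^*\}$. Declare Byzantine the $rk$ workers whose type has $v^*_l=1$, together with any $f-rk$ others. Every honest loss vanishes at $v^*$, so all honest gradients vanish there.

\paragraph{Validity of Assumption~\ref{a:red}.} Fix $S\subseteq\cH$ with $|S|\ge n-2f$. Let $\omega_l$ be the fraction of type-$l$ workers outside $S$. Then $\sum_l\omega_l\le2f/r\le9k/4$, and $\omega_l=1$ whenever $v^*_l=1$.

Any three bits satisfy $a+b+c\le1+ab+bc+ca$. For distinct $v,v'\in\mathcal V\setminus\{v^*\}$, this gives
\[
k+\sum_l\omega_l(v_l+v'_l)\le\frac{9k}4+\frac{3k}8 .
\]
Hence at most one $v\ne v^*$ in $\mathcal V$ has $\sum_l\omega_lv_l>13k/16$. That word is not in both $X$ and $Y$. So one player holds, apart from $v^*$, only words with
\begin{equation}\label{eq:words}
\sum_l(1-\omega_l)v_l\ge3k/16 .
\end{equation}
This player owns $8k$ types, and thus owns a type $j$ with $\omega_j\le1/2$.

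Fix $\theta$ and define $\eta\ge0$ by $\eta^2=\sum_{l:\,\omega_l<1}(1-\omega_l)\dist(\theta,C_l)^2$. Each $C_l$ in this sum contains $v^*$ and satisfies $|\theta_l|\le\dist(\theta,C_l)$. Let $x$ be the projection of $\theta$ onto $C_j$, so $\norm{x-\theta}\le\sqrt2\,\eta$. Write $x$ as a convex combination of the player's words, with weight $1-t$ on $v^*$. Then $\norm{x-v^*}\le t\sqrt{2k}$. By~\eqref{eq:words}, Cauchy--Schwarz and the triangle inequality,
\[
\frac{3kt}{16}\le\sum_l(1-\omega_l)x_l\le4\sqrt k\Big(\sum_l(1-\omega_l)x_l^2\Big)^{1/2}\le4\sqrt k\,(1+\sqrt2)\,\eta .
\]
Thus $\norm{x-v^*}\le73\eta$ and $\norm{\theta-v^*}\le75\eta$. Since $Lr/n\ge\frac89\cdot10^5\mu$,
\[
\loss_S(\theta)=\frac{Lr\,\eta^2}{2|S|}\ge\frac{Lr}{2\cdot75^2\,n}\norm{\theta-v^*}^2\ge2\mu\norm{\theta-v^*}^2 .
\]
So $v^*$ is the unique minimizer of $\loss_S$. Convexity gives $\loss_S(\theta)\le\norm{\nabla\loss_S(\theta)}\,\norm{\theta-v^*}$. Together with the last display, this yields $\norm{\nabla\loss_S}^2\ge2\mu\loss_S$.

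\paragraph{The reduction.} Suppose the protocol uses at most $\beta$ bits on valid instances. Bob simulates the workers of his types, and Alice simulates the server and all other workers. They stop and answer ``disjoint'' if the budget $\beta$ would be exceeded. Otherwise, Alice sends the word of $\mathcal V$ nearest to $\hat\theta$, using $4k$ bits. They answer ``intersecting'' exactly when both hold that word.

This procedure never errs on disjoint sets. If $X\cap Y=\{v^*\}$, then $\norm{\hat\theta-v^*}\le\sqrt k/2$ with probability at least $2/3$. Distinct words of $\mathcal V$ are at distance at least $\sqrt{7k/4}>\sqrt k$, so the nearest word is then $v^*$. Therefore $\beta+\mathcal O(k)=\Omega(e^{k/128})$, which proves the theorem for $K_0$ large enough. \qed

\section{Proofs of Propositions~\ref{p:sdp} and~\ref{p:tm}: Robust Projections}\label{app:proj}

\subsection{A semidefinite relaxation of scenarios}

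As in moment relaxations for robust estimation~\cite{kss}, we encode the honest set by an indicator vector. Consider tuples $z=(Q,A,\Sigma,\Gamma,s)$, where $Q\in\R^{n\times n}$ and $\Sigma\in\R^{d\times d}$ are symmetric, $A,\Gamma\in\R^{d\times n}$ have columns $A_i,\Gamma_i$, and $s\in\R$. Let $p\in\R^n$ be the diagonal of $Q$. Define $\cK$ as the closed convex set of tuples with
\begin{equation}\label{eq:K}
\tr Q=h,\quad Q\one=hp,\quad
\begin{pmatrix}Q&A^\top\\A&\Sigma\end{pmatrix}\succeq0,\quad
\begin{pmatrix}hsI&\Gamma\\\Gamma^\top&\Diag(p)-Q/h\end{pmatrix}\succeq0 .
\end{equation}
Let $w$ be the indicator vector of $S$. The \emph{lift} of the scenario $(S,\theta,g)$ is
\[
z=\big(ww^\top,\ \theta w^\top,\ \theta\theta^\top,\ [g_1\cdots g_n],\ \sigma^2(g)\big).
\]
It belongs to $\cK$. The first three constraints are immediate. For the last, $\Pi=\Diag(w)-ww^\top/h$ is an orthogonal projector with $\Gamma\Pi=\Gamma$, and $\Gamma\Gamma^\top\preceq hsI$. The last matrix therefore dominates $\binom\Gamma\Pi\binom\Gamma\Pi^{\!\top}$.

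For families $c,y$ and a vector $u$, we define four functions that are linear in $z$. Their values at the lift of $(S,\theta,g)$ appear on the right.
\begin{align*}
[c,y]_z&=\tfrac1h\textstyle\sum_i\ip{c_i}{p_iy_i-A_i}&&\ip c{y-\theta}_S\\
C_z(y)&=-\tfrac1h\textstyle\sum_i\ip{\Gamma_i}{y_i}&&\ip g{\theta-y}_S\\
E_z(y)&=\tr\Sigma+\tfrac1h\textstyle\sum_i\big(p_i\norm{y_i}^2-2\ip{A_i}{y_i}\big)&&\norm{y-\theta}_S^2\\
W_z(y,u)&=\tfrac1h\textstyle\sum_ip_i\norm{y_i-u}^2&&\norm{y-u}_S^2
\end{align*}

\begin{lemma}[Key lemma]\label{l:key}
Let $z\in\cK$. Set $m_i=A_i/p_i$, with $m_i=0$ if $p_i=0$, and $\bar m=A\one/h$. Write $C=C_z(m)$, $E=E_z(m)$ and $W=W_z(m,\bar m)$. Then $[c,m]_z=0$ for every family $c$, and
\[
E\ge0,\qquad C\le\sqrt{\lambda sE},\qquad E_z(\bar m)=E+W .
\]
If $f<n/2$, then also $W\le\kappa E$.
\end{lemma}

When $z$ is the mean lift of a random scenario, $m_i=\mathbb E[\theta\mid i\in S]$.

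\begin{proof}
If $p_i=0$, the two matrix inequalities force $A_i$, $\Gamma_i$ and row $i$ of $Q$ to vanish. In particular $p_im_i=A_i$ for all $i$, which gives $[c,m]_z=0$. Delete the indices with $p_i=0$. Let $D=\Diag(p)$ and
\[
P=\tfrac1hD^{-1/2}QD^{-1/2},\qquad\tilde A=A(hD)^{-1/2},\qquad\tilde\Gamma=\Gamma(hD)^{-1/2}.
\]
By congruence,~\eqref{eq:K} gives
\begin{equation}\label{eq:lmi}
\begin{pmatrix}P&\tilde A^\top\\\tilde A&\Sigma\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}sI&\tilde\Gamma\\\tilde\Gamma^\top&I-P\end{pmatrix}\succeq0 .
\end{equation}
So $0\preceq P\preceq I$. Each diagonal entry of $P$ is $1/h$, hence $\tr P\le n/h=1+\lambda$. Since $Q\one=hp$, the unit vector $e_0=(\sqrt{p_i/h})_i$ satisfies $Pe_0=e_0$. Complete it to an orthonormal eigenbasis $e_0,e_1,\dots$ of $P$, with eigenvalues $\pi_0=1,\pi_1,\dots$. Then
\begin{equation}\label{eq:trace}
\sum_{j\ge1}\pi_j\le\lambda .
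\end{equation}

Put $\alpha_j=\tilde Ae_j$ and $\beta_j=\tilde\Gamma e_j$, so that $\alpha_0=\bar m$. By the Schur complement, the first inequality in~\eqref{eq:lmi} gives $\alpha_j=0$ whenever $\pi_j=0$, and $\tr\Sigma\ge\sum_{\pi_j>0}\norm{\alpha_j}^2/\pi_j$. The second gives $\norm{\beta_j}^2\le s(1-\pi_j)$, and in particular $\beta_0=0$.

Let $\sum'$ run over the $j\ge1$ with $\pi_j>0$. We have $\frac1h\sum_ip_i\norm{m_i}^2=\norm{\tilde A}_F^2=\norm{\bar m}^2+\sum'\norm{\alpha_j}^2$. Therefore
\[
W={\sum}'\norm{\alpha_j}^2,\qquad
E=\tr\Sigma-\norm{\tilde A}_F^2\ge{\sum}'\,\frac{1-\pi_j}{\pi_j}\norm{\alpha_j}^2\ge0,
\]
and $E_z(\bar m)=\tr\Sigma-\norm{\bar m}^2=E+W$. By Cauchy--Schwarz and~\eqref{eq:trace},
\[
C=-\tr(\tilde\Gamma^\top\tilde A)=-{\sum}'\ip{\beta_j}{\alpha_j}
\le\sqrt s\,{\sum}'\sqrt{\pi_j}\,\sqrt{\frac{1-\pi_j}{\pi_j}}\,\norm{\alpha_j}\le\sqrt{\lambda sE}.
\]
If $f<n/2$, then $\pi_j\le\lambda<1$ for $j\ge1$. So $(1-\pi_j)/\pi_j\ge1/\kappa$, and $E\ge W/\kappa$.
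\end{proof}

We will use the bound on $C$ in the form
\begin{equation}\label{eq:amgm}
C-aE\le\frac{\lambda s}{4a}\quad\text{for all }a>0 .
\end{equation}

\subsection{Proof of Proposition~\ref{p:sdp}}

\paragraph{Existence.} The argument follows the pattern of extension theorems for monotone operators~\cite{df}. Fix $r$ and let
\[
J(y,u;z)=\Big[\frac{y-r}\gamma,\,y\Big]_z+C_z(y)-\frac\mu2E_z(y)+\frac{b\mu}{4\kappa}W_z(y,u)-(1+b)\frac{\lambda s}{2\mu}.
\]
For $b=0$, fix $u=0$ and omit the $W_z$ term. At the lift of a scenario, the inequality $J\le0$ is exactly~\eqref{eq:proj}. It suffices to find $(y,u)$ with $J(y,u;z)\le0$ for all $z\in\cK$.

The function $J$ is linear in $z$. It is a convex quadratic in $(y,u)$, because $1/\gamma>\mu/2$. For each $z\in\cK$, Lemma~\ref{l:key} and~\eqref{eq:amgm} give, for $b\in\{0,1\}$,
\[
J(m,\bar m;z)\le C-\frac{\mu}{2(1+b)}E-(1+b)\frac{\lambda s}{2\mu}\le0 .
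\]
Let $Q_0$ be the average of $ww^\top$ over all sets of size $h$, and let $z_0=(Q_0,0,I,0,1)\in\cK$. All $p_i$ are positive at $z_0$, so $J(\cdot\,;z_0)$ is coercive.

Let $\cK_0$ be the convex hull of $z_0$ and finitely many other points of $\cK$. As $\cK_0$ is compact, the convex--concave minimax theorem gives
\[
\inf_{y,u}\max_{z\in\cK_0}J=\max_{z\in\cK_0}\inf_{y,u}J\le0 ,
\]
and the infimum on the left is attained by coercivity. The closed sets $\{J(\cdot\,;z)\le0\}$, $z\in\cK$, thus have the finite intersection property. The set for $z_0$ is compact, so they have a common point.

\paragraph{Computation.} We minimize the convex function $\bar J=\sup_{z\in\cK}J(\cdot\,;z)$ to accuracy $\xi$. Given approximate separation and evaluation oracles, the ellipsoid method solves a convex program in time polynomial in the dimension and in the bit lengths of the data, the accuracy, and inner and outer radii of the domain~\cite{gls}. We supply these radii.

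On $\cK$, we have $\norm Q_F\le h$, $\norm A_F^2\le h\tr\Sigma$ and $\norm\Gamma_F^2\le h^2s$. The coefficients of $\tr\Sigma$ and $s$ in $J$ are negative. So the supremum is unchanged if we bound $\tr\Sigma+s$ by a sufficiently large polynomial in $n,d,L,1/\mu$ and the norms of $r,y,u$.

The set $\cK$ lies in the affine space defined by the equalities in~\eqref{eq:K} and $\Gamma\one=0$ (the identity $\beta_0=0$ above). Throughout this space, $\Diag(p)-Q/h$ annihilates $\one$. At $z_0$, this matrix equals $\frac{h-1}{n-1}I$ on $\one^\perp$, and $Q_0$ has eigenvalues $\frac{h^2}n$ and $\frac{hf}{n(n-1)}$. These three numbers are at least $1/n$. Hence $\cK$ contains a ball of radius $1/\mathrm{poly}(n)$ around $z_0$ within the affine space.

We can therefore compute a near-maximizer $z$ in polynomial time, which gives an approximate value and subgradient of $\bar J$. The minimizers of $\bar J$ lie in the explicit ellipsoid $\{J(\cdot\,;z_0)\le0\}$. A second use of the ellipsoid method, on a ball containing that set, completes the proof. \qed

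\subsection{Proof of Proposition~\ref{p:tm}}

The next lemma uses a matching argument familiar from analyses of the trimmed mean~\cite{nnm}.

\begin{lemma}\label{l:tm}
Let $f<n/2$. For every family $x$, every set $S$ of size $h$ and every $\theta$,
\[
\norm{\TM(x)-\theta}^2\le(1+\kappa)\norm{x-\theta}_S^2 .
\]
\end{lemma}
\begin{proof}
It suffices to treat one coordinate. Let $M$ be the set of the $n-2f$ retained indices, and let $j=|M\setminus S|$. Only $f$ indices lie outside $S$, so each trimmed tail contains at least $j$ indices of $S$. Assign to each $i\in M\setminus S$ its own pair of such indices, one from each tail. One member of the pair is at least as far from $\theta$ as $x_i$. Hence $\sum_{M}(x_i-\theta)^2\le\sum_S(x_i-\theta)^2$. Jensen's inequality and $h/(n-2f)=1+\kappa$ finish the proof.
\end{proof}

The trimmed mean commutes with translations and positive scalings, so $u=\TM(y)$. The definition of $y$ also gives $(y-r)/\gamma=\frac\mu\kappa(u-y)$.

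Fix a scenario. Let $\bar y$ be the mean of $y$ over $S$, and set $V=\norm{y-\bar y}_S^2$ and $\Delta=u-\bar y$. Lemma~\ref{l:tm}, applied to $y$ and the point $\bar y-\Delta/\kappa$, reads
\[
(1+1/\kappa)^2\norm\Delta^2\le(1+\kappa)\big(V+\norm\Delta^2/\kappa^2\big),
\]
that is, $\norm\Delta^2\le\kappa V$. Using this, Young's inequality and $\sum_ig_i=0$, we obtain
\begin{align*}
\frac\mu\kappa\ip{y-\theta}{u-y}_S&=\frac\mu\kappa\big(\ip{\bar y-\theta}\Delta-V\big)\le\frac\mu2\norm{\bar y-\theta}^2-\frac{\mu V}{2\kappa},\\
\ip g{\theta-y}_S&=\ip g{\bar y-y}_S\le\frac{\mu V}{2(1+b)\lambda}+(1+b)\frac{\lambda\zeta^2(g)}{2\mu},\\
\frac{b\mu}{4\kappa}\norm{y-u}_S^2&=\frac{b\mu}{4\kappa}\big(V+\norm\Delta^2\big)\le\frac{b\mu V}{4\lambda}.
\end{align*}
Add the three lines. For both values of $b$, the coefficient of $V$ is $\frac\mu2(\frac1\lambda-\frac1\kappa)=\frac\mu2$. Since $\norm{\bar y-\theta}^2+V=\norm{y-\theta}_S^2$, this is~\eqref{eq:proj}. \qed

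\section{Proof of Theorem~\ref{th:main}: Convergence Results}\label{app:main}

Let $v_*=\theta_*+\gamma g_*$ and $r_*=\theta_*-\gamma g_*$. Define
\[
\Phi_t=\norm{v_t-v_*}_\cH^2,\qquad\Psi_t=\norm{r_t-r_*}_\cH^2,\qquad\Lambda=\lambda\chi_*^2/\mu^2 .
\]
Since $\sum_ig_{*,i}=0$, this $\Phi_0$ agrees with the one in the theorem.

\paragraph{Worker step.} For $i\in\cH$, let $\delta=x_{t,i}-\theta_*$ and $\delta'=\gamma(\nabla\loss_i(x_{t,i})-g_{*,i})$. Optimality of $x_{t,i}$ gives $v_{t,i}-v_{*,i}=\delta+\delta'$ and $r_{t,i}-r_{*,i}=\delta-\delta'$. Every $L$-smooth $\mu$-strongly convex function satisfies~\cite[Theorem 2.1.12]{nesterov}
\[
(\mu+L)\ip{\nabla\loss(x)-\nabla\loss(x')}{x-x'}\ge\mu L\norm{x-x'}^2+\norm{\nabla\loss(x)-\nabla\loss(x')}^2 .
\]
In our notation, $\norm\delta^2+\norm{\delta'}^2\le(\nu+1/\nu)\ip\delta{\delta'}$. This rearranges to the known contraction $\norm{\delta-\delta'}\le\tau\norm{\delta+\delta'}$ (see~\cite{gb}). Strong convexity also gives $\ip{\delta+\delta'}\delta\ge(1+\nu)\norm\delta^2$. Averaging over $\cH$,
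\begin{equation}\label{eq:worker}
\Psi_t\le\tau^2\Phi_t,\qquad\norm{x_t-\theta_*}_\cH^2\le\frac{\Phi_t}{(1+\nu)^2},\qquad\Phi_t-\Psi_t=4\gamma I_t,
\end{equation}
where $I_t=\frac1h\sum_{i\in\cH}\ip{\nabla\loss_i(x_{t,i})-g_{*,i}}{x_{t,i}-\theta_*}\ge0$.

\paragraph{Server step.} The families $v_{t+1}-v_*$ and $r_t-r_*$ have sum $2(y_t-\theta_*)$ and difference $2(y_t-r_t-\gamma g_*)$. Thus
\[
\Phi_{t+1}-\Psi_t=4\gamma\Big\langle y_t-\theta_*,\ \frac{y_t-r_t}\gamma-g_*\Big\rangle_\cH .
\]
Applying~\eqref{eq:proj} to the true scenario yields
\begin{equation}\label{eq:server}
\Phi_{t+1}-\Psi_t+\frac{b\nu}\kappa\norm{y_t-u_t}_\cH^2\le2\nu\norm{y_t-\theta_*}_\cH^2+2(1+b)\nu\Lambda .
\end{equation}
The expression for the sum, together with~\eqref{eq:worker} and Cauchy--Schwarz, also gives
\begin{equation}\label{eq:y}
4\norm{y_t-\theta_*}_\cH^2\le\big(\sqrt{\Phi_{t+1}}+\tau\sqrt{\Phi_t}\big)^2\le(1+\tau)(\Phi_{t+1}+\tau\Phi_t).
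\end{equation}
Insert~\eqref{eq:y} and $\Psi_t\le\tau^2\Phi_t$ into~\eqref{eq:server}, use $1+\tau=2/(1+\nu)$, and multiply by $1+\nu$. We get
\[
\Phi_{t+1}\le\big((1+\nu)\tau^2+\nu\tau\big)\Phi_t+2(1+b)\nu(1+\nu)\Lambda
=\tau\Phi_t+(1-\tau)(1+b)(1+\nu)^2\Lambda .
\]
By induction,
\begin{equation}\label{eq:phi}
\Phi_t\le(1+b)(1+\nu)^2\Lambda+\tau^t\Phi_0 .
\end{equation}

\paragraph{Parts 1 and 2.} Part 1 follows from~\eqref{eq:phi} with $b=0$ and~\eqref{eq:worker}. Part 2 follows from part 1, Lemma~\ref{l:tm} and $(1+\kappa)\lambda=\kappa$.

\paragraph{Part 3.} Let $b=1$ and $Z=8\Lambda+\tau^T\Phi_0$. For $t\ge T$,~\eqref{eq:phi} gives $\Phi_t\le Z$, and then~\eqref{eq:y} gives $\norm{y_t-\theta_*}_\cH^2\le Z$. Substitute $\Psi_t=\Phi_t-4\gamma I_t$ in~\eqref{eq:server} and divide by $4\gamma$:
\[
I_t+\frac\mu{4\kappa}\norm{y_t-u_t}_\cH^2\le\frac{\Phi_t-\Phi_{t+1}}{4\gamma}+\frac{\mu Z}2+\frac{\mu Z}8 .
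\]
Let bars denote averages over $T\le t<T+N$. We average this inequality and use $\gamma N\ge1/\mu$ and Jensen's inequality to get
\[
\bar I\le\mu Z,\qquad\norm{\bar y-\bar u}_\cH^2\le4\kappa Z .
\]
Moreover, $x_t-y_t=(v_t-v_{t+1})/2$ telescopes, so $\norm{\bar x-\bar y}_\cH^2\le Z/N^2\le\mu Z/L$.

Let $D_i(x)=\loss_i(x)-\loss_i(\theta_*)-\ip{g_{*,i}}{x-\theta_*}$. These functions are nonnegative, convex and $L$-smooth, and their average over $\cH$ is $F$. By convexity, $\frac1h\sum_\cH D_i(\bar x_i)\le\bar I$. Smoothness, Young's inequality and $\norm{\nabla D_i}^2\le2LD_i$ give $D_i(\bar u)\le2D_i(\bar x_i)+L\norm{\bar u-\bar x_i}^2$. Therefore
\[
F(\bar u)\le2\bar I+2L\norm{\bar u-\bar y}_\cH^2+2L\norm{\bar y-\bar x}_\cH^2\le8(\mu+\kappa L)Z .
\]
Since $\varepsilon_1(\chi_*)=\frac12(\mu+\kappa L)\Lambda$, this is part 3. \qed

\section{Proof of Theorem~\ref{th:exact}: Minimax Excess Loss}\label{app:exact}

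We use the following fact~\cite{zinkevich}. On a compact convex set of diameter at most $\mathcal D$, projected online gradient ascent has regret at most $\mathcal D\mathcal G\sqrt T$ against any $T$ adaptively chosen linear payoffs with gradient norms at most $\mathcal G$. Set $\mu_0=\mu$ in part 1 and $\mu_0=0$ in part 2.

\paragraph{Initialization.} The server queries all gradients at $0$. Let $M_0$ be the largest reported norm, $R=M_0/\mu$ and $M=M_0+LR$. The PL inequality and~\eqref{eq:qg} give $\norm{\theta_*}\le R$. Honest gradients have norm at most $M$ on the ball of radius $R$. The lift $z_*$ of the true scenario therefore lies in the compact convex set
\[
\cK'=\{z\in\cK:\ \norm{A_i}\le Rp_i\text{ for all }i,\ \ \tr\Sigma\le R^2,\ \ s\le M^2\}.
\]

\paragraph{One round.} The server holds $z_t\in\cK'$. Let $m,\bar m,C,E,W$ be given by Lemma~\ref{l:key} at $z_t$, and let $s_t$ be the last component of $z_t$. The points $m_i$ and $\bar m$ have norm at most $R$. The server asks worker $i$ for $c_i=\nabla\loss_i(\bar m)$ and $c_i'=\nabla\loss_i(m_i)$. It replaces any answer of norm above $M$ by $0$. Define the linear function
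\[
U_t(z)=[c,m]_z+C_z(m)-\frac{\mu_0}2E_z(m)+\frac L2W_z(m,\bar m).
\]
For $i\in\cH$, bound $\loss_i(\theta_*+\bar m-m_i)$ below by expanding at $\bar m$, and above by expanding at $\theta_*$:
\[
\loss_i(\bar m)+\ip{c_i}{\theta_*-m_i}+\frac{\mu_0}2\norm{\theta_*-m_i}^2
\le\loss_i(\theta_*)+\ip{g_{*,i}}{\bar m-m_i}+\frac L2\norm{\bar m-m_i}^2 .
\]
We average over $\cH$ and use $\ip{g_*}{\bar m-m}_\cH=\ip{g_*}{\theta_*-m}_\cH$. With Lemma~\ref{l:key}, this gives, whatever the Byzantine answers,
\[
F(\bar m)\le U_t(z_*),\qquad U_t(z_t)=C-\frac{\mu_0}2E+\frac L2W .
\]
We now construct a linear function $\ell_t$ and a constant $a$ such that
\begin{equation}\label{eq:goal}
F(\bar m)\le\ell_t(z_*)\qquad\text{and}\qquad\ell_t(z_t)\le a\,s_t .
\end{equation}

\emph{Part 1.} Let
\[
\ell_t(z)=U_t(z)+\frac{\kappa L}\mu\big([c',m]_z+C_z(m)-\mu E_z(m)\big).
\]
At $z_*$, the bracket equals $\ip{c'-g_*}{m-\theta_*}_\cH-\mu\norm{m-\theta_*}_\cH^2$, which is nonnegative by strong convexity. At $z_t$, the bounds $W\le\kappa E$ and~\eqref{eq:amgm} give
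\[
\ell_t(z_t)\le\Big(1+\frac{\kappa L}\mu\Big)\Big(C-\frac\mu2E\Big)\le\Big(1+\frac{\kappa L}\mu\Big)\frac{\lambda s_t}{2\mu}.
\]
So~\eqref{eq:goal} holds with $a=\varepsilon_1(1)$.

\emph{Part 2.} Here $\lambda<\mu/L\le1$. Let $\beta=2\mu/(\mu-\lambda L)\ge2$ and
\[
\ell_t(z)=U_t(z)+(\beta-1)\Big(U_t(z)-\frac\mu2E_z(\bar m)\Big).
\]
At $z_*$, the bracket is nonnegative by~\eqref{eq:qg}. At $z_t$,
\[
\ell_t(z_t)=\beta C+\frac{\beta L}2W-\frac{(\beta-1)\mu}2(E+W).
\]
The total coefficient of $W$ is positive, so we may replace $W$ with its upper bound $\kappa E$. Since $(\beta-1)\mu-\beta\lambda L=\mu$, we obtain from~\eqref{eq:amgm}
\[
\ell_t(z_t)\le\beta C-\frac{\mu E}{2(1-\lambda)}\le\frac{\beta^2\lambda(1-\lambda)s_t}{2\mu}.
\]
So~\eqref{eq:goal} holds with $a=4\varepsilon_2(1)$.

\paragraph{Final step.} The server chooses $z_1,\dots,z_T$ by online gradient ascent on $\cK'$, with payoffs $z\mapsto\ell_t(z)-as$. It can compute bounds $\mathcal D$ and $\mathcal G$ from $n,f,d,\mu,L$ and $M_0$. By~\eqref{eq:goal}, its own payoffs are nonpositive, while the payoff of $z_*$ in round $t$ is at least $F(\bar m_t)-a\sigma_*^2$. By convexity and the regret bound, the output $\hat\theta=\frac1T\sum_t\bar m_t$ satisfies
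\[
F(\hat\theta)\le a\,\sigma_*^2+\mathcal D\mathcal G/\sqrt T .
\]
Taking $T\ge(\mathcal D\mathcal G/\epsilon)^2$ completes the proof. \qed

\end{document}
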